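# One Drift Inequality for Learning and Decision-making in Online Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Ge, Sun, Xue and Ye showed that first-order methods for online linear programming attain regret plus constraint violation $\mathcal O(T^{\frac{\gamma-1}{2\gamma-1}}\log T)$ when the dual problem has a unique solution and an error bound of order $\gamma$. This paper gives a short, self-contained proof of their main theorem. One elementary inequality for the constant-stepsize subgradient method handles both phases of their algorithm and every $\gamma\ge1$. It also removes the logarithm for all $\gamma>1$, which they did only for $\gamma=2$. For non-unique dual solutions, we show that the explicit constant in their theorem is false as printed, and the same argument gives a corrected one.

## 1 Introduction

This paper revisits the analysis of first-order methods for online linear programming (OLP). In this problem, $T$ customers arrive one at a time and bid for limited resources, and each must be accepted or rejected on arrival. Subgradient updates of a dual price keep regret and constraint violation within $\mathcal O(\sqrt T)$ [2, 3].

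Gao, Ge, Sun, Xue and Ye [1, Theorem 4.1] improved this rate under a dual error bound. Their algorithm learns a price during an exploration phase. It then restarts the subgradient method from that price with a small stepsize. The analysis must show that the learner *reaches* the dual optimal set and that the restarted method *stays* near it, and [1] imports a separate theorem for each task. We prove a single inequality that does both.

### 1.1 Contributions

- We prove the main theorem of [1] from three short lemmas, using only convexity and Jensen's inequality (Table 1). The proof covers the original algorithm and parameters. It also constructs a simpler learner, so no convergence theorem is assumed.
- With that learner, the bound is $\mathcal O(T^{\frac{\gamma-1}{2\gamma-1}})$ for every $\gamma>1$. For non-unique dual solutions, we correct the constant of [1] and show that a correction is necessary.

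**Table 1.** Ingredients of the two proofs.

| Step | Proof in [1] | This paper |
|---|---|---|
| Staying near the optimal set | Last-iterate theorem of [5] | Lemma 3.1 |
| Reaching the optimal set | High-probability theorem of [4], with averaging and shrinking balls | Lemma 3.1, summed over stages |
| Bounded iterates | Lemma from [6] | Not needed |
| No logarithm at $\gamma=2$ | Two further lemmas | No separate argument |
| Final trade-off | Nine terms and a min-max problem | Inequality (9) |

**Related literature.** Later algorithms achieve better rates in special settings. Lyu [7] obtains $\mathcal O(\log T)$ regret under non-degeneracy conditions stronger than quadratic growth. Li and Zhang [8] obtain $\mathcal O(1)$ regret with finitely many customer types. Zong and Jiang [9] use a two-stage scheme under an error bound for semi-infinite programs. We know of no earlier proof of the general theorem besides that of [1].

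**Exponential drift.** The use of drift to bound exponential moments goes back to Hajek [10]. Huang and Neely [11] showed that dual iterates are exponentially attracted to a Lagrange multiplier. See [12] for the resulting convergence times and [13] for the use of learned multipliers. Closest to our argument is the work of Law, Walton and Yang [14]. They apply Hajek's method to sharp objectives ($\gamma=1$) and combine it with the geometric step decay of [15].

Staged stepsizes under Hölder growth appear in [4, 16], and [16] has a deterministic noise-ball bound. We borrow the hyperbolic cosine of a norm from Pinelis [17] and the chord estimate from Hoeffding [18]. What we add is the thresholded form of Lemma 3.1, which can be chained across stages in expectation, without failure events.

**Structure of the paper.** Section 2 gives the setting. Section 3 states the drift inequality and derives the learner. Section 4 states the main theorem. Its complete proof is in Appendices A, B.1 and B.2.

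## 2 Online linear programming and the dual subgradient method

**Notations.** The norm $\|\cdot\|$ is Euclidean, $[\cdot]_+$ is the componentwise positive part, and $\mathbb I$ is the indicator function. We write $\mathbb E_t$ for expectation given the history before customer $t$. Asymptotic notation hides constants that depend on the instance, including $\gamma$, but not on $T$.

### 2.1 The problem and its performance metric

Customer $t$ offers $c_t\in\mathbb R$ for the resources $\mathbf a_t\in\mathbb R^m$, and the inventory is $T\mathbf d$. The regret and violation of decisions $x^1,\dots,x^T\in[0,1]$ are
$$
r=\max_{\mathbf x\in[0,1]^T,\ \sum_t\mathbf a_tx_t\le T\mathbf d}\ \sum_t c_tx_t-\sum_tc_tx^t,
\qquad
v=\Big\|\Big[\sum_t(\mathbf a_tx^t-\mathbf d)\Big]_+\Big\|.
$$
The expected dual function is $f(\mathbf y)=\langle\mathbf d,\mathbf y\rangle+\mathbb E[c-\langle\mathbf a,\mathbf y\rangle]_+$. Let $f^\star$ be its minimum over $\mathbf y\ge\mathbf 0$ and $\mathcal Y^\star$ the set of minimizers. Put
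$$
D(\mathbf y)=\operatorname{dist}(\mathbf y,\mathcal Y^\star),\qquad \delta=\operatorname{diam}(\mathcal Y^\star).
$$

### 2.2 Assumptions

The assumptions are those of [1] and are in force throughout.

- **A1.** The pairs $(c_t,\mathbf a_t)$ are i.i.d.
- **A2.** Almost surely, $|c_t|\le\bar c$ and $\|\mathbf a_t\|_\infty\le\bar a$, where $\bar a,\bar c>0$.
- **A3.** $0<\underline d\le d_i\le\bar d$ for all $i$.
- **A4.** There are $\mu>0$ and $\gamma\ge1$ such that $f(\mathbf y)-f^\star\ge\mu D(\mathbf y)^\gamma$ for all $\mathbf y\ge\mathbf 0$ with $\|\mathbf y\|\le\bar c/\underline d+1$.

Set
$$
B=\bar c/\underline d,\qquad G=\sqrt m(\bar a+\bar d),\qquad \mathcal B=\{\mathbf y\ge\mathbf 0:\|\mathbf y\|\le B\}.
$$
We have $f(\mathbf 0)\le\bar c$, and $f(\mathbf y)\ge\underline d\|\mathbf y\|$ for $\mathbf y\ge\mathbf 0$. Hence $\mathcal Y^\star$ is a nonempty compact convex subset of $\mathcal B$. Decreasing $\mu$ preserves A4, so we take $\mu\le G$.

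### 2.3 The subgradient method

**Algorithm 1 (Subgradient method with stepsize $\alpha$).** From a nonnegative starting point, repeat
$$
x^t=\mathbb I\{c_t\ge\langle\mathbf a_t,\mathbf y^t\rangle\},\qquad
\mathbf g^t=\mathbf d-\mathbf a_tx^t,\qquad
\mathbf y^{t+1}=[\mathbf y^t-\alpha\mathbf g^t]_+ .
$$

For every $\mathbf y$ we have $c_tx^t+\langle\mathbf g^t,\mathbf y\rangle\le\langle\mathbf d,\mathbf y\rangle+[c_t-\langle\mathbf a_t,\mathbf y\rangle]_+$, with equality at $\mathbf y=\mathbf y^t$. With A1–A3, this gives
$$
\mathbb E_t[c_tx^t+\langle\mathbf g^t,\mathbf y^t\rangle]=f(\mathbf y^t),\qquad
\mathbb E_t\,\mathbf g^t\in\partial f(\mathbf y^t),\qquad
\|\mathbf g^t\|\le G. \tag{1}
$$

## 3 Dual error bound and a drift inequality

This section draws one consequence from A4 and builds a learner out of it.

### 3.1 The drift inequality

To each radius $\rho\in(0,1]$ we attach a slope and a stepsize,
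$$
\kappa(\rho)=\frac{\mu\rho^{\gamma-1}}{G}\le1,\qquad
\alpha(\rho)=\frac{\rho\,\kappa(\rho)}{G}=\frac{\mu\rho^\gamma}{G^2}.
$$

**Lemma 3.1 (Drift).** *Let $\rho\in(0,1]$ and $\kappa=\kappa(\rho)$. Run $n$ steps of Algorithm 1 with stepsize $\alpha(\rho)$ from a fixed $\mathbf y^1\ge\mathbf 0$. Then for every $L\ge0$,*
$$
\mathbb E\big[D(\mathbf y^{n+1})-L\rho\big]_+\ \le\ \big[D(\mathbf y^1)-\tfrac13n\kappa^2\rho\big]_+ +14\rho e^{-L}. \tag{2}
$$

In words, the iterates approach $\mathcal Y^\star$ at speed $\kappa^2\rho/3$, up to noise of scale $\rho$. Taking $L=0$ shows that they stay near $\mathcal Y^\star$ however long the method runs:
$$
\mathbb E\,D(\mathbf y^{n+1})\le D(\mathbf y^1)+14\rho. \tag{3}
$$

### 3.2 Learning the dual solution

The two brackets in (2) have the same form, so the bound for one run can be fed into the next. The learner halves the radius between runs.

**Algorithm 2 (Learner with target $\Delta\in(0,1]$).** Let $K=\lfloor\log_2(1/\Delta)\rfloor$, $\rho_j=2^j\Delta$ and $\mathbf w_{K+1}=\mathbf 0$. For $j=K,K-1,\dots,0$:

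1. Run Algorithm 1 from $\mathbf w_{j+1}$ with stepsize $\alpha(\rho_j)$ on the next $n_j=\lceil6(B+j+1)/\kappa(\rho_j)^2\rceil$ customers.
2. Let $\mathbf w_j$ be the projection of the last iterate onto $\mathcal B$.

Return $\mathbf w_0$.

**Lemma 3.2 (Learning).** *Algorithm 2 returns $\mathbf w_0\in\mathcal B$ with $\mathbb E\,D(\mathbf w_0)\le(B+53)\Delta$. The number of customers it uses is*
$$
N(\Delta)=\begin{cases}\mathcal O(\Delta^{-2(\gamma-1)}),&\gamma>1,\\ \mathcal O(\log^2(2/\Delta)),&\gamma=1.\end{cases}
$$

## 4 Regret of the two-phase method

This section turns the distance bounds into bounds on regret and violation.

### 4.1 Regret decomposition

Define the cost of a fixed interval $I$ of periods by
$$
V(I)=\mathbb E\Big[\sum_{t\in I}(f^\star-c_tx^t)+\Big\|\Big[\sum_{t\in I}(\mathbf a_tx^t-\mathbf d)\Big]_+\Big\|\Big].
$$
The next lemma is the standard telescoping argument [1, 2]. Expanding around the starting point makes a bound on the later iterates unnecessary.

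**Lemma 4.1 (Cost of a run).** *For any partition of the horizon into intervals, $\mathbb E[r+v]\le\sum_IV(I)$. Suppose the decisions on $I$ come from Algorithm 1 with stepsize $\alpha$, started at a point $\mathbf z$ determined by the past and ending at $\mathbf z'$. Then, with $s=\|\mathbf z'-\mathbf z\|$,*
$$
V(I)\le\frac{\alpha G^2|I|}{2}+\frac1\alpha\,\mathbb E\Big[(1+\|\mathbf z\|)s-\frac{s^2}{2}\Big].
$$

### 4.2 The main theorem

**Algorithm 3 (The framework of [1]).**

1. *Explore.* Serve the first $T_e$ customers by Algorithm 1, started at $\mathbf 0$ with stepsize $\alpha_e$. Pass the same customers to a learner, which returns $\bar{\mathbf y}\in\mathcal B$.
2. *Exploit.* Serve the other $T_p=T-T_e$ customers by Algorithm 1, started at $\bar{\mathbf y}$ with stepsize $\alpha_p$.

From now on, $\Delta=T^{-1/(2\gamma-1)}$. Call the learner *accurate* if $\mathbb E\,D(\bar{\mathbf y})=\mathcal O(\Delta)$. By Lemma 3.2, Algorithm 2 is accurate whenever $T_e\ge N(\Delta)$, with surplus customers ignored.

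The guarantee that [1] requires of its learner is $D(\bar{\mathbf y})\le\Delta$ with probability at least $1-T^{-2\gamma}$. Since $D\le2B$ on $\mathcal B$, any such learner is accurate as well.

**Theorem 4.1 (Main theorem).** *Assume A1–A4, let $T$ be sufficiently large, and run Algorithm 3 with an accurate learner.*

**(a)** *Let $\delta=0$, $\alpha_e=\Theta(T_e^{-1/2})$ and $\alpha_p=\Theta(T^{-\frac{\gamma}{2\gamma-1}})$. Then*
$$
\mathbb E[r+v]\le\mathcal O\big(\sqrt{T_e}+T^{\frac{\gamma-1}{2\gamma-1}}\big).
$$
*The choice $T_e=\Theta(T^{\frac{2\gamma-2}{2\gamma-1}}\log^2T)$ of [1] therefore gives $\mathcal O(T^{\frac{\gamma-1}{2\gamma-1}}\log T)$. Algorithm 2 with $T_e=N(\Delta)$ gives*
$$
\mathbb E[r+v]\le\begin{cases}\mathcal O(T^{\frac{\gamma-1}{2\gamma-1}}),&\gamma>1,\\ \mathcal O(\log T),&\gamma=1.\end{cases}
$$

**(b)** *Let $\delta>0$ and take the parameters of [1], namely*
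$$
T_e=\frac{2\delta T}{2\delta+1},\qquad
\alpha_e=\sqrt{\frac{2B}{G^2T_e}},\qquad
\alpha_p=\sqrt{\frac{4B\delta}{G^2T_p}}.
$$
*Then $T_e\ge N(\Delta)$, so Algorithm 2 may serve as the learner, and*
$$
\mathbb E[r+v]\le\Big(\frac52+\frac1B\Big)S+o(\sqrt T),
\qquad\text{where } S=G\sqrt{\frac{B\delta T}{2\delta+1}}.
$$
*In particular, if $B>2/3$, then*
$$
\mathbb E[r+v]\le4S\le4(\bar a+\bar d)\sqrt{\frac{m\bar c}{2\underline d}}\sqrt{2\delta}\sqrt T. \tag{4}
$$

### 4.3 The constant for non-unique dual solutions

Part (b) differs from the statement in [1] in two ways.

- The printed bound is the right side of (4) without the factor $\bar a+\bar d$. That factor does appear at the end of the proof in [1], which arrives at $4S$.
- That proof replaces a coefficient $B+1+o(1)$ by $B$. With the coefficient restored, it yields $(4+1/B)S+o(\sqrt T)$. Part (b) improves on this for every $B$.

Neither change can be avoided.

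**Proposition 4.1.** *Consider Algorithm 3 with the parameters of Theorem 4.1(b).*

1. *There is an instance on which the printed bound $4\sqrt{m\bar c/(2\underline d)}\sqrt{2\delta}\sqrt T$ fails for every accurate learner and all large $T$.*
2. *There are an absolute constant $c_0>0$ and instances with arbitrarily small $B$ on which $\mathbb E[r+v]\ge c_0S/B$ for all large $T$, for a learner that returns a point of $\mathcal Y^\star$.*

**Remark 4.1.** The condition $B>2/3$ excludes no distribution, because $\bar c$ is only an upper bound and may be raised to $\underline d$. Assumption A4 then persists with a smaller $\mu$. Indeed, nonnegative points with $D\le1$ already lie in the original ball, and convexity gives $f-f^\star\ge\mu D$ wherever $D\ge1$.

## 5 Conclusion

Reaching the dual optimal set and staying near it both follow from inequality (2). Together with the usual telescoping bound, this proves the main theorem of [1], with its explicit constant corrected and with no logarithmic factor when $\gamma>1$.

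## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $u_t=D(\mathbf y^t)/\rho$. Fix $t$, let $\mathbf p$ be the point of $\mathcal Y^\star$ nearest to $\mathbf y^t$, and put
$$
\xi=\frac{\langle\mathbf g^t,\mathbf y^t-\mathbf p\rangle}{G\rho u_t}\in[-1,1],
$$
with $\xi=0$ if $u_t=0$.

**The drift.** By (1), $G\rho u_t\,\mathbb E_t\xi\ge f(\mathbf y^t)-f^\star\ge0$. If $u_t\ge1$, the point $\mathbf w=\mathbf p+(\mathbf y^t-\mathbf p)/u_t$ lies on the segment from $\mathbf p$ to $\mathbf y^t$. Thus $\mathbf w\ge\mathbf 0$, $D(\mathbf w)=\rho$ and $\|\mathbf w\|\le B+1$. Convexity and A4 then give
$$
f(\mathbf y^t)-f^\star\ge u_t\,(f(\mathbf w)-f^\star)\ge u_t\,\mu\rho^\gamma .
$$
In all cases, therefore,
$$
\mathbb E_t\xi\ge\kappa\,\mathbb I\{u_t\ge1\}. \tag{5}
$$

**One step.** The map $[\cdot]_+$ is nonexpansive and fixes $\mathbf p$, so $D(\mathbf y^{t+1})\le\|\mathbf y^t-\mathbf p-\alpha(\rho)\mathbf g^t\|$. Squaring and using $\alpha(\rho)G=\kappa\rho$ gives
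$$
u_{t+1}^2\le u_t^2-2\kappa u_t\xi+\kappa^2=\tfrac{1+\xi}2(u_t-\kappa)^2+\tfrac{1-\xi}2(u_t+\kappa)^2 .
$$
The function $\cosh\sqrt x=\sum_kx^k/(2k)!$ is increasing and convex on $[0,\infty)$. Hence
$$
\cosh u_{t+1}\le\tfrac{1+\xi}2\cosh(u_t-\kappa)+\tfrac{1-\xi}2\cosh(u_t+\kappa)
=\cosh\kappa\cosh u_t-\xi\sinh\kappa\sinh u_t. \tag{6}
$$
For $0<\kappa\le1$ and $u\ge0$ we have
$$
\cosh\kappa\le1+\tfrac23\kappa^2,\qquad \sinh\kappa\ge\kappa,\qquad \mathbb I\{u\ge1\}\sinh u\ge\cosh u-2 .
$$
These follow from the power series, from $\cosh1<5/3$, and from $\cosh u-\sinh u\le1$. So (5) and (6) yield
$$
\mathbb E_t\cosh u_{t+1}\le(1+\tfrac23\kappa^2)\cosh u_t-\kappa^2(\cosh u_t-2)=(1-\tfrac13\kappa^2)\cosh u_t+2\kappa^2. \tag{7}
$$

**Iteration.** Let $q=[u_1-n\kappa^2/3]_+$. Iterating (7) gives
$$
\mathbb E\cosh u_{n+1}\le e^{-n\kappa^2/3}\cosh u_1+6\le7e^q .
$$
By Jensen's inequality and the bound $e^{[u-L]_+}\le1+2e^{-L}\cosh u$,
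$$
\mathbb E[u_{n+1}-L]_+\le\log(1+14e^{q-L})\le q+\log(1+14e^{-L})\le q+14e^{-L}.
$$
Multiplying by $\rho$ proves (2). ∎

### A.2 Proof of Lemma 3.2

Let $\varepsilon_j=\mathbb E[D(\mathbf w_j)-(B+j)\rho_j]_+$. Since $D(\mathbf 0)\le B$ and $\rho_{K+1}>1$, we have $\varepsilon_{K+1}=0$. For $j\le K$ we have $\rho_j\le1$, and the choice of $n_j$ ensures
$$
\tfrac13n_j\kappa(\rho_j)^2\rho_j\ge(B+j+1)\rho_{j+1}.
$$
Projection onto $\mathcal B\supseteq\mathcal Y^\star$ does not increase $D$. Lemma 3.1 with $L=B+j$, applied conditionally on $\mathbf w_{j+1}$, therefore gives
$$
\varepsilon_j\le\varepsilon_{j+1}+14\Delta(2/e)^j. \tag{8}
$$
Summing over $j$ gives $\varepsilon_0\le14\Delta/(1-2/e)\le53\Delta$, so $\mathbb E\,D(\mathbf w_0)\le(B+53)\Delta$. Finally,
$$
N(\Delta)=\sum_{j=0}^Kn_j\le\frac{7G^2}{\mu^2}\,\Delta^{-2(\gamma-1)}\sum_{j=0}^K(B+j+1)\,4^{-(\gamma-1)j}.
$$
The last sum is $\mathcal O(1)$ if $\gamma>1$ and $\mathcal O((K+1)^2)$ if $\gamma=1$. ∎

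## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4.1

Take $\mathbf y^\star\in\mathcal Y^\star$. Every feasible $\mathbf x$ satisfies
$$
\sum_tc_tx_t\le T\langle\mathbf d,\mathbf y^\star\rangle+\sum_t[c_t-\langle\mathbf a_t,\mathbf y^\star\rangle]_+,
$$
and the right side has mean $Tf^\star$. Since $\|[\cdot]_+\|$ is subadditive, the first claim follows.

By (1), $\mathbb E[f^\star-c_tx^t]\le\mathbb E\langle\mathbf g^t,\mathbf y^t\rangle$. The update rule gives
$$
\langle\mathbf g^t,\mathbf y^t\rangle\le\frac{\alpha G^2}2+\frac{\|\mathbf y^t\|^2-\|\mathbf y^{t+1}\|^2}{2\alpha},
\qquad
\mathbf a_tx^t-\mathbf d\le\frac{\mathbf y^{t+1}-\mathbf y^t}{\alpha}.
$$
Summing both over $I$, we get
$$
V(I)\le\frac{\alpha G^2|I|}2+\frac1\alpha\,\mathbb E\Big[\frac{\|\mathbf z\|^2-\|\mathbf z'\|^2}2+s\Big].
$$
It remains to note that $\|\mathbf z\|^2-\|\mathbf z'\|^2=2\langle\mathbf z,\mathbf z-\mathbf z'\rangle-s^2\le2\|\mathbf z\|s-s^2$. ∎

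### B.2 Proof of Theorem 4.1

Let $\rho=(G^2\alpha_p/\mu)^{1/\gamma}$, so that $\alpha_p=\alpha(\rho)$. In both parts $\alpha_p\to0$, so $\rho\le1$ for large $T$.

Apply Lemma 4.1 to the two phases. In exploration, $\mathbf z=\mathbf 0$ and $s-s^2/2\le1/2$. In exploitation, $\|\mathbf z\|\le B$ and $s\le D(\bar{\mathbf y})+\delta+D(\mathbf y^{T+1})$. Bounding the last distance by (3), conditionally on $\bar{\mathbf y}$, we obtain
$$
\mathbb E[r+v]\le\frac{G^2}2(\alpha_eT_e+\alpha_pT_p)+\frac1{2\alpha_e}+\frac{B+1}{\alpha_p}\big(\delta+2\,\mathbb E D(\bar{\mathbf y})+14\rho\big). \tag{9}
$$

**(a)** Here $\alpha_p=\Theta(\Delta^\gamma)$ and $\rho=\Theta(\Delta)$. The right side of (9) is thus $\mathcal O(\sqrt{T_e}+\Delta^\gamma T+\Delta^{1-\gamma})$, and $\Delta^\gamma T=\Delta^{1-\gamma}=T^{\frac{\gamma-1}{2\gamma-1}}$. By Lemma 3.2, $\sqrt{N(\Delta)}$ is $\mathcal O(\Delta^{1-\gamma})$ for $\gamma>1$ and $\mathcal O(\log T)$ for $\gamma=1$. In particular $N(\Delta)=o(T)$, so Algorithm 2 fits into the exploration phase in both (a) and (b).

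**(b)** Since $T_e=2\delta T_p$, we have $S=G\sqrt{B\delta T_p}=G\sqrt{BT_e/2}$. Substituting the stepsizes gives
$$
\frac{G^2\alpha_eT_e}2=\frac{G^2\alpha_pT_p}2=S,\qquad
\frac1{2\alpha_e}=\frac\delta{\alpha_p}=\frac S{2B}. \tag{10}
$$
These terms contribute $2S+\frac S{2B}+\frac{(B+1)S}{2B}=(\frac52+\frac1B)S$ to (9). The remaining terms are $o(1)/\alpha_p=o(\sqrt T)$, and rounding $T_e$ to an integer also costs $o(\sqrt T)$. If $B>2/3$, then $\frac52+\frac1B<4$, which gives (4) for large $T$. ∎

### B.3 Proof of Proposition 4.1

This subsection is not used in the proof of Theorem 4.1.

Fix $\ell>0$ and $0<h\le1/5$. Let $m=1$, $a_t=\ell$ and $d=\ell/2$, and let $c_t$ be uniform on $\{3h\ell,4h\ell\}$. Then $\mathcal Y^\star=[3h,4h]$ and $f-f^\star=\frac\ell2D$, so A4 holds with $\gamma=1$ and $\delta=h$. The tight constants in A2 and A3 give $B=8h$ and $G=3\ell/2$.

Each step moves the price by $\alpha\ell/2$. The move is up if $y\le3h$, down if $y>4h$, and decided by a fair coin otherwise. For large $T$, the truncation at zero is therefore never active. Writing $y_e$ for the final price of the exploration run, we have
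$$
Z:=\sum_t(a_tx^t-d)=\frac{y_e}{\alpha_e}+\frac{y^{T+1}-\bar y}{\alpha_p}.
$$
Reducing $\sum_tx^t$ by $v/\ell$ makes the decisions feasible and loses at most $4hv$ in reward. Hence $r\ge-4hv$, and so $r+v\ge v/5\ge Z/5$.

**Part 1.** Take $h=1/5$. Since $\alpha_eT_e$ and $\alpha_pT_p$ tend to infinity, both $y_e$ and $y^{T+1}$ are at least $3h-o(1)$ on every sample path. An accurate learner has $\mathbb E\bar y\le4h+o(1)$. By (10),
$$
\mathbb EZ\ge\frac{3h}{\alpha_e}-\frac h{\alpha_p}-o(\sqrt T)=\Big(\frac35-\frac12\Big)\frac SB-o(\sqrt T).
$$
Thus $\mathbb E[r+v]\ge S/80-o(\sqrt T)$. Now $S$ is proportional to $\ell\sqrt T$, whereas the printed bound equals $4\sqrt{B\delta T}$ and does not depend on $\ell$. It fails once $\ell$ is large enough, for example at $\ell=300$.

**Part 2.** Take $\ell=1$ and let the learner return $\bar y=3h$. Then $W=2(y^{T+1}-3h)/\alpha_p$ is the position after $T_p$ steps of a simple random walk started at $0$ and reflected at $0$ and $M=\lfloor2h/\alpha_p\rfloor+1$. It has the law of the distance from an unrestricted walk to $2M\mathbb Z$.

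Since $2M/\sqrt{T_p}\to3/\sqrt8$, the central limit theorem gives
$$
\frac{\mathbb EW}{\sqrt{T_p}}\to c_1:=\mathbb E\operatorname{dist}\Big(X,\tfrac3{\sqrt8}\mathbb Z\Big)>0,
$$
where $X$ is standard normal. The constant $c_1$ does not depend on $h$. Because $Z\ge W/2$, we get $\mathbb E[r+v]\ge(c_1/10-o(1))\sqrt{T_p}$. Finally, $S/B=\frac32\sqrt{T_p/8}$, so $c_0=c_1/10$ works, and $B=8h$ can be made arbitrarily small. ∎
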